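# The Least Controller Order for Cooperative Robust Output Regulation of Linear Time-Delay Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed internal model approach gives every agent at least $pd$ integrators, where $p$ is the number of outputs and $d$ is the degree of the minimal polynomial of the exosystem. We ask how many are needed when the control law, like that of Lu and Huang, may use its own state delayed by the loop delay $\tau>0$. We study identical linear time-invariant laws driven by the delayed relative output error. We keep the assumptions of Lu and Huang, which include nominally identical agents without exponentially unstable modes.

If neighbors may exchange delayed controller states, then for every $\tau$ outside a discrete set the least order is $\Theta(\sqrt d)$. For single-output agents it is $\sqrt{2d}+O(1)$. If no controller states are exchanged, the graph matrix has at least two distinct eigenvalues, and the exosystem frequencies are at most $d^{1/3}/\tau$, then the least order is $\Theta(d^{2/3})$. In this frequency range, $\Theta(d^{2/3})$ is also the least order that gives a fixed gain margin, with or without exchange. The implied constants depend only on the agent dimensions, the graph and the margin. For polynomial exogenous signals, no delay $\tau>0$ is excluded.

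## 1 INTRODUCTION

This paper concerns $N$ uncertain followers and a leader described by

$$
\begin{aligned}
\dot x_i(t)&=\bar A_ix_i(t)+\bar B_iu_i(t-\tau_{con})+\bar E_iv(t), & y_i&=\bar C_ix_i,\\
\dot v(t)&=Sv(t), & y_0&=-Fv,
\end{aligned}\tag{1}
$$

with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$ and $y_i\in\mathbb R^p$. The errors $e_i=y_i-y_0$ are to be driven to zero.

The agents communicate over a digraph on $\{0,\dots,N\}$ with weights $a_{ij}\ge0$. Let $H$ be its Laplacian with the row and column of node $0$ deleted. After a delay $\tau_{com}$, follower $i$ receives the virtual error

$$
e_{vi}=\sum_{j=0}^Na_{ij}(y_i-y_j),\qquad\text{so that}\qquad e_v=(H\otimes I_p)e. \tag{2}
$$

Let $\tau=\tau_{com}+\tau_{con}>0$. We consider control laws with real coefficients of the form

$$
\begin{aligned}
u_i(t)&=K_1z_i(t)+K_2\hat z_i(t),\\
\dot z_i(t)&=M_0z_i(t)+M_1z_i(t-\tau)+M_2\hat z_i(t)+M_3\hat z_i(t-\tau)+Le_{vi}(t-\tau_{com}),
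\end{aligned}\tag{3}
$$

where $\hat z_i=\sum_ja_{ij}(z_i-z_j)$ and $z_0=0$. The *order* of the law is $n_z=\dim z_i$. The law is *exchange-free* if $K_2$, $M_2$ and $M_3$ vanish.

Lu and Huang [1] solved the cooperative robust output regulation problem for (1) by an output feedback law of the form (3). Its order is $n+pd$, where $d$ is the degree of the minimal polynomial of $S$. Of these states, $pd$ form what is called the *minimal* $p$-copy internal model. For controllers without delay terms, the internal model principle [2] justifies this name. The law of [1], however, contains its own delayed state, which it uses only in the observer. Is the internal model still minimal in this class, and if not, what is the least order?

The answer depends on whether the controllers communicate. Let $\nu$ be the number of distinct eigenvalues of $H$, and let $\Omega=\tau\max_{\lambda\in\sigma(S)}|\lambda|$. Under the assumptions of [1], with the agent dimensions and the graph fixed, we prove the following.

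| Control laws | Further conditions | Least order |
|---|---|---|
| All laws (3) | $\tau$ outside a discrete set | $\Theta(\sqrt d)$, and $\sqrt{2d}+O(1)$ if $p=1$ |
| Exchange-free laws | $\nu\ge2$ and $\Omega\le d^{1/3}$ | $\Theta(d^{2/3})$ |
| Laws (3) with a fixed gain margin | $\Omega\le d^{1/3}$ | $\Theta(d^{2/3})$ |

The laws that attain the first line exchange only delayed states.

The full internal model also appears in the delay-free design [3] and in the discrete-time counterpart [4] of [1]. For infinite-dimensional controllers, the internal model principle prescribes the dimensions of certain eigenspaces [5], but not the number of integrators.

It is known that a delay can generate modes. Repetitive control [6] uses a delay matched to the period of the signal. Yüksel, Vyhlídal and Niculescu [7] insert exosystem modes into a time-delay loop through a Youla–Kučera parameter. Mazanti, Boussaada and Niculescu [8] show that a scalar retarded equation of order $\ell$ with one delay can have a dominant root of multiplicity $2\ell$, which is the Pólya–Szegő bound [9] for that equation. We know of no earlier regulator whose order is sublinear in $d$ for one prescribed delay, and of no lower bound that separates laws with and without exchange.

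Several of our tools are borrowed. Lemma 3.1 adapts the argument of [2, 5], and Lemma 3.2 is a low gain design in the spirit of [1, 10]. Lemma 4.1 uses a Wronskian count familiar from transcendence theory. Lemma 4.2 is a matrix variant of the determinantal representations of Plestenjak [11]. Theorem 4.1 uses the internal model control structure and the polynomial inversion of $H$ familiar from finite-time consensus. The use of Harnack's inequality in Lemma 4.3 is inspired by the potential-theoretic treatment of curves that omit hyperplanes [12].

Section 2 states the problem, and Section 3 translates it into conditions on polynomials in two variables. Section 4 proves the bounds. Sections 5 and 6 contain examples and concluding remarks.

**Notation.** The spectrum of a matrix is $\sigma(\cdot)$. For a polynomial $f(s,w)$, $\deg f$ is its total degree and $f^\sharp(s)=f(s,e^{-s})$. We call $f$ *retarded* if it contains the monomial $s^{\deg f}$, and *stable* if $f^\sharp$ has no zero in $\operatorname{Re}s\ge0$. Two analytic functions are congruent modulo a polynomial if their difference vanishes at its roots, counted with multiplicity. The letter $c$ denotes positive absolute constants that may change from line to line.

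## 2 Problem formulation and preliminaries

**Definition 2.1.** A law (3) *solves the cooperative robust output regulation problem* if it has the following two properties.

**Property 2.1.** With nominal data and $v=0$, the closed loop is exponentially stable.

**Property 2.2.** For all $(\bar A_i,\bar B_i,\bar C_i,\bar E_i)_{i=1}^N$ in some neighborhood of the nominal data, and all initial conditions, $e(t)\to0$.

We write $n^*$ for the least order of such a law, and $n^\circ$ for the least order of an exchange-free one. The following assumptions of [1] are in force throughout.

**Assumption 2.1.** The followers share one nominal triple $(A,B,C)$, which is stabilizable and detectable.

**Assumption 2.2.** $\sigma(S)\subset\mathrm i\mathbb R$ and $\sigma(A)\subset\{\operatorname{Re}s\le0\}$.

**Assumption 2.3.** The matrix $\begin{pmatrix}A-\lambda I&B\\C&0\end{pmatrix}$ has full row rank at each $\lambda\in\sigma(S)$.

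**Assumption 2.4.** Every follower can be reached from node $0$. Equivalently, $\sigma(H)\subset\{\operatorname{Re}s>0\}$.

**Remark 2.1.** The order counts integrators. It also bounds the number of scalar signals that are delayed or transmitted. Like the output feedback law of [1], a law (3) stores its state over a window of length $\tau$. This length is set by the plant and the network and cannot be tuned.

In the proofs we measure time in units of $\tau$, which changes neither the form nor the order of (3). Let $\mu$ be the minimal polynomial of the rescaled exosystem matrix $\tau S$. Its roots $\lambda$ lie in $\mathrm i[-\Omega,\Omega]$, and we denote their multiplicities by $d_\lambda$. Put

$$
P(s)=C(sI-A)^{-1}B,\qquad a=\frac1{s+1},\qquad b=\frac{e^{-s}}{s+1}.
$$

Within (3), applying $a$ or $b$ to a scalar linear function of the controller states costs one integrator. We shall use the identity

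$$
\frac{s^ie^{-js}}{(s+1)^\ell}=(1-a)^ia^{\ell-i-j}b^j,\qquad i+j\le\ell. \tag{4}
$$

*Stability.* For $h\in\sigma(H)$ and $\gamma\in\mathbb C$, let $K_h=K_1+hK_2$ and

$$
\Delta_h=sI-M_0-hM_2-w(M_1+hM_3),\qquad
\chi_{h,\gamma}(s,w)=\det\begin{pmatrix}sI-A&-\gamma BK_h\\-hwLC&\Delta_h\end{pmatrix}. \tag{5}
$$

Write $\chi_h=\chi_{h,1}$. Triangularizing $H$ shows that the nominal closed loop, with $B$ replaced by $\gamma B$, is exponentially stable exactly when all $\chi_{h,\gamma}$ are stable. The closed loop is of retarded type, so its stability persists under small perturbations [13].

*Steady states.* An exponentially stable closed loop has a unique solution in which every signal is a constant matrix times $v(t)$. All other solutions converge to it. By Assumption 2.2, regulation holds exactly when its error is zero.

On a Jordan block of the exosystem with eigenvalue $\lambda$ and size $r$, identify a matrix having columns $X_1,\dots,X_r$ with $\sum_jX_j(s-\lambda)^{j-1}$. Right multiplication by the block becomes multiplication by $s$. The steady-state equations are therefore the Laplace-transformed equations, read modulo $(s-\lambda)^r$.

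## 3 A general framework

We begin with the form that the internal model principle takes for (3).

**Lemma 3.1.** Suppose that (3) solves the problem, and let $h\in\sigma(H)$. Then:

(i) $f=\det\Delta_h$ satisfies

$$
\big((w\partial_w)^jf\big)^\sharp\equiv0\pmod{\mu^{p-j}},\qquad j=0,\dots,p-1; \tag{6}
$$

(ii) $\chi_{h,\gamma}^\sharp\equiv\gamma^p\chi_h^\sharp\pmod\mu$ for every $\gamma\in\mathbb C$.

*Proof.* Replace every $A$ by $A'=A-\varepsilon I$, with $\varepsilon>0$ so small that stability and regulation persist. The steady-state error is affine in $(\bar E_1,\dots,\bar E_N)$ and vanishes on an open set. Hence its linear part, which is the error for $F=0$, vanishes for all complex $\bar E_i$.

Fix a root $\lambda$ of $\mu$, a Jordan block of size $d_\lambda$, and an eigenvector $\eta$ of $H$ for $h$. Any forcing $\eta\otimes E$ produces a steady state $(\eta\otimes x,\eta\otimes z)$ with

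$$
Cx\equiv0,\qquad\Delta_h^\sharp z\equiv0,\qquad(sI-A')x\equiv e^{-s\tau_{con}}BK_hz+E
$$

modulo $(s-\lambda)^{d_\lambda}$. It follows that

$$
C(\lambda I-A')^{-1}\big(e^{-\lambda\tau_{con}}BK_hz(\lambda)+E(\lambda)\big)=0.
$$

Here $E(\lambda)$ is arbitrary, and $C$ has rank $p$ by Assumption 2.3. So there are $p$ such solutions $z$ with independent values at $\lambda$. Take them as the first columns of a square polynomial matrix $T(s)$ that is invertible at $\lambda$.

The first $p$ columns of $\Delta_hT$ have entries in the ideal $\mathcal I$ generated by $(s-\lambda)^{d_\lambda}$ and $w-e^{-s}$, with coefficients analytic at $\lambda$. Thus $f\in\mathcal I^p$ and $(w\partial_w)^jf\in\mathcal I^{p-j}$. This proves (i).

For (ii), put $w=e^{-s}$ and multiply the second block column in (5) by $T$. Modulo $(s-\lambda)^{d_\lambda}$, $p$ columns are now proportional to $\gamma$. Hence the coefficients of $\gamma^0,\dots,\gamma^{p-1}$ in $\chi^\sharp_{h,\gamma}$ are congruent to zero. The factor $\gamma$ can also be moved to the block $LC$, whose rank is at most $p$, so no power above $\gamma^p$ occurs. ∎

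**Remark 3.1.** If $M_1=M_3=0$, then (6) says that $\mu^p$ divides a polynomial in $s$ of degree $n_z$. This is the classical bound $n_z\ge pd$. With delay terms, $f$ has about $n_z^2/2$ coefficients, and that argument fails.

We turn to sufficient conditions.

**Definition 3.1.** Let $\mu_0$ be $\mu$ or $1$. *Degree $\ell$ interpolates modulo $\mu_0$* if every real polynomial in $s$ is congruent modulo $\mu_0$ to $g^\sharp$ for some real $g$ with $\deg g\le\ell$.

A real retarded polynomial $f$ is a *delayed internal model* of $\mu_0$ if its degree interpolates modulo $\mu_0$ and the zeros of $f^\sharp$ in $\operatorname{Re}s\ge0$ are exactly those of $\mu_0$, with multiplicities.

**Lemma 3.2.** Let $f$ be a delayed internal model of $\mu_0$, and put $\bar f=(s+1)^nf$. Let $\psi$ be $e^{-s}$ or a power of $b$, and let $\mathcal H$ be a compact subset of the open right half-plane. There is a real $m\times p$ polynomial matrix $X(s,w)$, with $\deg X<\deg\bar f$, such that

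$$
\det(sI-A)\,(\bar f^\sharp)^p\det\!\big(I+h\psi PX^\sharp/\bar f^\sharp\big) \tag{7}
$$

has no zero in $\operatorname{Re}s\ge0$ for any $h\in\mathcal H$. If $f=1$, then $X$ does not depend on $w$.

*Proof.* Let $\alpha$ be the monic factor of $\det(sI-A)$ that carries its imaginary roots. The function $f^\sharp/\mu_0$ has no imaginary zero. Hence the polynomials $g_1+fg_2(s)$, with $\deg g_1\le\deg f$ and $\deg g_2<n$, give every real residue modulo $\alpha\mu_0$. Fix a linear right inverse of this interpolation map.

Let $\lambda$ be a root of $\alpha\mu_0$ of multiplicity $\rho$. By Assumption 2.3, $P$ has normal rank $p$. Write the local Smith–McMillan form as

$$
\psi P/\bar f^\sharp=U\,\big(\operatorname{diag}((s-\lambda)^{-r_j}),\ 0\big)\,V,\qquad r_j\le\rho,
$$

where $U$ and $V$ are analytic and invertible at $\lambda$. We choose these forms symmetrically under conjugation.

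Imaginary modes of $A$ are controllable and observable, and $P$ has no transmission zero at a root of $\mu$. Therefore $\det(sI-A)(\bar f^\sharp)^p$ vanishes at $\lambda$ to order exactly $r=\sum_{r_j>0}r_j$.

Choose $\beta>0$ so large that $\xi^{r_j}+h\beta(\xi+1)^{r_j-1}$ is Hurwitz for all $h\in\mathcal H$ and all positive $r_j$ that occur. This is possible because, as $\beta\to\infty$, $r_j-1$ roots tend to $-1$, while the sum of all roots is $-h\beta$.

Let $x_j=\beta\varepsilon(s-\lambda+\varepsilon)^{r_j-1}$ if $r_j>0$, and $x_j=0$ otherwise. Interpolation gives $X=O(\varepsilon)$ such that, at every $\lambda$,

$$
X^\sharp\equiv V^{-1}\begin{pmatrix}\operatorname{diag}(x_j)\\0\end{pmatrix}U^{-1}\pmod{(s-\lambda)^\rho}.
$$

The two sides differ by $O(\varepsilon|s-\lambda|^\rho)$ near $\lambda$.

The function (7) is analytic in $\operatorname{Re}s>-1$, and tends to $\det(sI-A)(\bar f^\sharp)^p$ as $\varepsilon\to0$. Its zeros in $\operatorname{Re}s\ge0$ stay bounded. So for small $\varepsilon$ only the $r$ zeros near each $\lambda$ need to be examined.

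Put $s=\lambda+\varepsilon\xi$ and divide (7) by $\varepsilon^r$. The result tends to a nonzero multiple of

$$
\prod_{r_j>0}\big(\xi^{r_j}+h\beta(\xi+1)^{r_j-1}\big).
$$

The convergence is uniform in $h\in\mathcal H$ on circles about $\xi=0$, and hence inside them. By Hurwitz's theorem, all $r$ zeros have negative real parts. ∎

**Lemma 3.3.** Let $f$ be a delayed internal model of $\mu$, and let $\mathcal K\subset(0,\infty)$ be compact. A single exchange-free law of order at most $4m(\deg f+n)$ solves the problem for each of the nominal input matrices $\gamma B$, $\gamma\in\mathcal K$.

*Proof.* Normalize $f$ so that $s^{\deg f}$ has coefficient $1$. Apply Lemma 3.2 with $\psi=e^{-s}$ and $\mathcal H=\mathcal K\,\sigma(H)$, and let $\ell=\deg\bar f$. By (4),

$$
\bar f^\sharp/(s+1)^\ell=1+\tilde f(a,b),\qquad X^\sharp/(s+1)^\ell=a\tilde X(a,b),
$$

where $\tilde f$ and $\tilde X$ have degree at most $\ell$ and $\tilde f(0,0)=0$. Use the law

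$$
\xi_i=a\,e^{-s\tau_{com}}e_{vi}-\tilde f(a,b)\xi_i,\qquad u_i=-\tilde X(a,b)\xi_i.
$$

Filtering $e_{vi}$ takes $p$ states, and the signals $b^j\xi_i$ take $p\ell$. Horner's scheme in $a$ takes $p\ell$ more for $\tilde f$ and $m\ell$ more for $\tilde X$. Since $p\le m$, the order is at most $4m\ell$. Since $\tilde f(0,0)=0$, the signal $\xi_i$ is a linear function of these states, so the law has the form (3).

Up to a power of $s+1$, $\chi^\sharp_{h,\gamma}$ is (7) with $h\gamma$ in place of $h$. This gives stability. For every nearby plant, the steady state satisfies $a\,e^{-s\tau_{com}}e_{vi}\equiv(1+\tilde f)\xi_i\equiv0$. Hence $e\equiv0$ by (2). ∎

## 4 Main result

### 4.1 Control laws with exchange

We need one lemma on generic delays and one on realizations.

**Lemma 4.1.** Let $d\ge4$ and $k=\lceil\sqrt{2d}\rceil$. There is a set $\mathcal T\subset(0,\infty)$, depending only on $S$ and $p$, such that for $\tau\notin\mathcal T$:

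(i) degree $k-1$ interpolates modulo $\mu$;

(ii) every nonzero complex polynomial $f$ satisfying (6) has $\deg f\ge\sqrt{p(p+1)d}-p-\frac12$.

The set $\mathcal T$ has finitely many points in each bounded interval, and it is empty if $S$ is nilpotent.

*Proof.* The coefficients of $\mu$ are polynomials in $\tau$, and $\mu=s^d$ at $\tau=0$. The remainder of an entire function on division by a monic polynomial depends analytically on the coefficients of that polynomial. So each assertion says that a matrix with entries entire in $\tau$ is surjective, or injective. It suffices to prove both for $\mu=s^d$.

(i) The functions $s^ie^{-js}$ with $i+j\le k-1$ span the solutions of a constant-coefficient differential equation of order $k(k+1)/2\ge d$. The derivatives of orders $0,\dots,d-1$ at $0$ can therefore be prescribed.

(ii) Let $\ell=\deg f$, and write $f=\sum_if_i(s)w^i$ with exactly $r\le\ell+1$ nonzero terms. The functions

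$$
R_j=\big((w\partial_w)^jf\big)^\sharp=\sum_ii^jf_i(s)e^{-is},\qquad j=0,\dots,r-1,
$$

arise from the independent functions $f_ie^{-is}$ through an invertible Vandermonde matrix. Their Wronskian is thus an exponential times a nonzero polynomial of degree at most $\sum_i\deg f_i$.

By (6), for $j<\min(p,r)$ the column of $R_j$ vanishes at $0$ to order at least $(p-j)d-(r-1)$. Hence

$$
\sum_{j<\min(p,r)}\big((p-j)d-r+1\big)\le\min\{\ell(\ell+1)/2,\ r\ell\}.
$$

If $r\ge p$, this gives $\ell^2+(2p+1)\ell\ge p(p+1)d$. If $r<p$, it gives $\ell+p\ge(p+1)d/2$, which is at least $\sqrt{p(p+1)d}$ because $d\ge4$. ∎

**Lemma 4.2.** Put $l_j=b+ja$, and let $Q_0(a,b)$ be any real $p\times p$ polynomial matrix of degree at most $k-1$. Then $Q=l_1\cdots l_kI_p+Q_0$ is the transfer matrix, from $\xi_0$ to $\xi_k+Q_0(0,0)\xi_0$, of an exponentially stable system

$$
\dot\xi_j(t)=-\xi_j(t)+\sum_{i<j}\big(\Gamma_{ji}\xi_i(t)+\Gamma'_{ji}\xi_i(t-1)\big),\qquad \xi_j\in\mathbb R^p,\quad j=1,\dots,k.
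$$

*Proof.* The system is triangular, hence stable. Give the edge $i\to j$ the label $\Gamma_{ji}a+\Gamma_{ji}'b$. The part of degree $t$ of the transfer matrix to $\xi_k$ is the sum, over paths from $0$ to $k$ with $t$ edges, of the products of the labels. Give the edge $j-1\to j$ the label $l_jI_p$.

For $t=k-1,\dots,1$ in turn, we choose the labels of the edges of length $k-t+1$. These edges occur in no path with more than $t$ edges. A path with $t$ edges either uses only shorter edges, which are already labeled, or uses one edge $i\to i+k-t+1$ and otherwise edges of length one. In the second case the new label is multiplied by

$$
l_1\cdots l_i\cdot l_{i+k-t+2}\cdots l_k,\qquad i=0,\dots,t-1.
$$

These $t$ forms are independent: in a relation with least index $i$, divide by $l_1\cdots l_i$ and set $l_{i+1}=0$. They are therefore a basis of the forms of degree $t-1$, and the new labels can produce any part of degree $t$. ∎

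**Theorem 4.1.** Under Assumptions 2.1 to 2.4, let $d\ge4$ and $\tau\notin\mathcal T$. Then

$$
\sqrt{p(p+1)d}-p-\tfrac12\ \le\ n^*\ \le\ p\big\lceil\sqrt{2d}\big\rceil+3p\nu+(2p+1)n. \tag{8}
$$

The upper bound is achieved by a law with $K_2=0$ and $M_2=0$. This law is exchange-free if $\nu=1$.

*Proof.* Since $\det\Delta_h$ has degree $n_z$, the lower bound follows from Lemmas 3.1(i) and 4.1(ii). We build the law in three steps and omit the agent index.

*Step 1: equalizing the graph modes.* Let $q(h)=\sum_{j<\nu}q_jh^j$ be the real polynomial with $hq(h)=1$ on $\sigma(H)$. For $1\le j<\nu$, define

$$
\varphi_1=a\,e^{-s\tau_{com}}e_v,\qquad\eta_1=q_0\varphi_1,\qquad\varphi_{j+1}=b\hat\varphi_j,\qquad\eta_{j+1}=b(\eta_j+q_j\hat\varphi_j).
$$

This takes at most $2p\nu$ states, and neighbors enter only through $b$, hence with delay. In stacked form, $\eta=\eta_\nu$ satisfies

$$
\eta=ab^{\nu-1}e^{-s\tau_{com}}\big(Hq(H)\otimes I_p\big)e. \tag{9}
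$$

In every graph mode, the nominal transfer matrix from $u$ to $\eta$ is now $b^\nu P$.

*Step 2: stabilizing the common mode.* Apply Lemma 3.2 with $f=\mu_0=1$, $\psi=b^\nu$ and $\mathcal H=\{1\}$. It gives $K_0=X(s)/(s+1)^n$, realized with $pn$ states, such that $u=-K_0\eta+u'$ is stabilizing. The transfer matrix from $u'$ to $\eta$ is

$$
P_1=b^\nu C(sI-A+b^\nu BK_0C)^{-1}B.
$$

Feedback preserves the rank in Assumption 2.3, so $P_1$ has rank $p$ at the roots of $\mu$. Choose a real $m\times p$ matrix $R_0$ such that $P_1R_0$ is invertible at all of them.

*Step 3: inserting the exosystem modes.* By Lemma 4.1(i) and (4), we can choose $Q_0$ in Lemma 4.2 so that $P_1R_0Q\equiv I\pmod\mu$. Add a copy of the stabilized loop, which has $n+p\nu+pn$ states, and close the outer loop:

$$
\tilde\eta=b^\nu P(-K_0\tilde\eta+u'),\qquad u'=-R_0Q(\eta-\tilde\eta).
$$

The total order is at most the right side of (8).

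In each nominal graph mode, the transfer matrix from $u'$ to $\eta-\tilde\eta$ is zero. The characteristic function is therefore the product of those of the stabilized loop, its copy and the realization of $Q$. This proves Property 2.1.

For every nearby plant, the controller equations alone give, in steady state,

$$
\eta\equiv(\eta-\tilde\eta)+P_1u'\equiv(I-P_1R_0Q)(\eta-\tilde\eta)\equiv0.
$$

The matrix $Hq(H)$ is invertible, so (9) gives $e\equiv0$. This proves Property 2.2. ∎

**Remark 4.1.** The set $\mathcal T$ cannot be omitted. If $e^{S\tau}=I$, the proof of Lemma 3.1 shows that $\Delta_h(s,1)$ has nullity at least $p$ at $d$ distinct points, so $n^*\ge pd$. Thus the delay used in repetitive control gives no saving for laws of retarded type.

### 4.2 Exchange-free control laws

Without exchange, one controller must work for several loop gains. The next three lemmas show what two gains already cost. For a polynomial $g=\sum_kg_k(s)w^k$ of degree at most $\ell$, write $\|g_k\|=\max_{|s|\le\ell}|g_k(s)|$. By the maximum principle,

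$$
|g_k(s)|\le\|g_k\|\max(1,|s|/\ell)^\ell. \tag{10}
$$

**Lemma 4.3.** There is an absolute constant $c_0$ such that every stable complex polynomial $g$ with $\deg g\le\ell$ and $g_0\ne0$ satisfies

$$
\|g_k\|\le(ek)^{c_0\ell}\|g_0\|,\qquad k\ge1.
$$

*Proof.* Let $\phi(x)=\max_k(\log\|g_k\|-kx)$, and let $\kappa(x)$ be the largest maximizing index. Then $\kappa=-\phi'$ almost everywhere. The function $\kappa$ is nonincreasing, left-continuous, integer-valued and eventually zero. Put $\Lambda=\max_{x>0}x\kappa(x)$.

It suffices to show that $\Lambda\le c_0\ell$. Indeed, $\kappa$ then vanishes beyond $c_0\ell$, and

$$
\log\frac{\|g_k\|}{\|g_0\|}\le c_0\ell+\int_{c_0\ell/k}^{c_0\ell}\kappa(x)\,dx\le c_0\ell\log(ek).
$$

So assume that $\Lambda=x_0\kappa(x_0)\ge\ell$, and note that $x_0\le\Lambda$. Set

$$
\varepsilon=10^{-4},\qquad T=2\pi\ell/\varepsilon,\qquad R=10\Lambda/\varepsilon,\qquad E=\ell/\varepsilon+\ell\log(2R/\ell).
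$$

Let $\delta(s)=\phi(\operatorname{Re}s)-\log|g^\sharp(s)|$. By (10), $\delta\ge-E$ on $|s|\le R$. Call $s$ *bad* if $\delta(s)>E$.

*Step 1: bad points fill at most a fraction $2\varepsilon$ of any vertical segment of length $T$ in $|s|\le R$.* Let the segment have real part $x$. Choose $s_*$ with $|s_*|\le\ell$ at which $|g_{\kappa(x)}|$ is maximal. The polynomial $\zeta\mapsto g(s_*,e^{-x}\zeta)$ has a coefficient of modulus $e^{\phi(x)}$. Its maximum on $|\zeta|=1$ is therefore at least $e^{\phi(x)}$, and it is at most $2^\ell$ times its geometric mean there. By Markov's inequality,

$$
|g(s_*,e^{-x-\mathrm iy})|\ge e^{\phi(x)-\ell/\varepsilon} \tag{11}
$$

except for a fraction at most $\varepsilon$ of the residues $y$ modulo $2\pi$.

Fix a residue that satisfies (11). It occurs at $\ell/\varepsilon$ points of the segment, and at these points $g^\sharp$ agrees with the polynomial $g(\cdot,e^{-x-\mathrm iy})$. If $\ell+1$ of them were bad, Lagrange's formula would give

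$$
|g(s_*,e^{-x-\mathrm iy})|\le e^{\phi(x)-E}\sum_{j=0}^\ell\frac{(2R)^\ell}{(2\pi)^\ell j!(\ell-j)!}<e^{\phi(x)-E}(2R/\ell)^\ell,
$$

contradicting (11). So at most $\ell$ of them are bad, and Step 1 follows.

*Step 2: an upper bound for a circular mean.* Put $x=6x_0/5$ and $r=x/3$. Consider the circles of radius $r$ about $x+\mathrm iy$, $0\le y\le T$. By Step 1 and Fubini's theorem, their average bad fraction is at most $2\varepsilon$. Hence one of them has bad fraction at most $4\varepsilon$ and a center $s_0$ that is not bad.

Since $g$ is stable, $\phi(x/3)+E-\log|g^\sharp|$ is harmonic on $|s-s_0|\le2r$. It is nonnegative there and majorizes $\delta$. Its value at $s_0$ is at most $\Lambda\log3+2E$. Harnack's inequality gives $\delta\le4\Lambda+6E$ on the circle. Therefore

$$
\operatorname{mean}\delta-\delta(s_0)\le2E+4\varepsilon(4\Lambda+6E). \tag{12}
$$

*Step 3: a lower bound for the same mean.* As $\log|g^\sharp|$ is harmonic, the left side of (12) is the mean of $\phi(x+r\cos\theta)-\phi(x)$. The second difference $\phi(x+t)+\phi(x-t)-2\phi(x)$ is always nonnegative. For $|t|\ge3r/4$ it is at least

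$$
\frac r4\big(\kappa(x_0)-\kappa(7x_0/5)\big)\ge\frac{x_0}{10}\cdot\frac{2\Lambda}{7x_0}=\frac\Lambda{35}.
$$

More than two fifths of all angles have $|\cos\theta|\ge3/4$. So the left side of (12) is at least $\Lambda/200$.

It follows that $\Lambda\le1000E$, that is, $\Lambda/\ell\le c+1000\log(\Lambda/\ell)$. This bounds $\Lambda/\ell$. ∎

Unlike stability, this coefficient bound passes to linear combinations. The next lemma assumes only the bound.

**Lemma 4.4.** Let $\beta=c_0+1$. Suppose that $\deg g\le\ell$, $\|g_0\|=1$ and $\|g_k\|\le(ek)^{\beta\ell}$ for $k\ge1$. If $g^\sharp\equiv0\pmod\mu$, then $d\le c\,\ell\max(\sqrt\ell,\Omega)$.

*Proof.* Put $\rho=\max(\sqrt\ell,\Omega)$. By (10), $\log|g^\sharp|\le c\ell\rho$ on $|s|=5\rho$. The maximum principle for $g^\sharp/\mu$ gives $\log|g^\sharp|\le c\ell\rho-d\log2$ on $|s|\le\rho$. So either the conclusion holds, or

$$
\log|g^\sharp(s)|\le-d/2\qquad\text{for }|s|\le\sqrt\ell. \tag{13}
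$$

Let $\beta_1\ge2\beta$ be a large absolute constant. Lagrange's formula at the nodes $\beta_1(\ell+j)$, $0\le j\le\ell$, shows that one node $x$ has $|g_0(x)|\ge(6e)^{-\ell}$. The other terms of $g^\sharp(x)$ have total modulus at most $\ell(2\beta_1)^\ell e^{-\beta_1\ell/2}$. Hence $\log|g^\sharp(x)|\ge-4\ell$ once $\beta_1$ is large enough.

On the circle $|s-x|=x$, maximizing over $k$ gives

$$
\log|g^\sharp(s)|\le c\ell+\beta\ell\log^+\!\big(\beta\ell/\operatorname{Re}s\big).
$$

The right side is nonnegative, and its mean over the circle is at most $c\ell$. A fraction at least $\sqrt\ell/(\pi x)$ of the circle lies in $|s|\le\sqrt\ell$. If (13) holds, subharmonicity of $\log|g^\sharp|$ gives

$$
-4\ell\le c\ell-\frac{d}{4\pi\beta_1\sqrt\ell}.
$$

Thus $d\le c\ell^{3/2}$. ∎

**Lemma 4.5.** There is an absolute constant $c_1>0$ with the following property. Suppose that $\Omega\le d^{1/3}$, that (3) solves the problem, and that $\chi_{h,\gamma}$ is stable for some $h\in\sigma(H)$ and some $\gamma\in\mathbb C$ with $|\gamma|\ne1$. Then

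$$
n+n_z+\log\frac{|\gamma|+1}{\big||\gamma|-1\big|}\ge c_1d^{2/3}. \tag{14}
$$

*Proof.* Let $\ell$ be the left side of (14), rounded up. Put

$$
g=\frac{\gamma^p\chi_h-\chi_{h,\gamma}}{\gamma^p-1}.
$$

By Lemma 3.1(ii), $g^\sharp\equiv0\pmod\mu$. At $w=0$, the polynomials $\chi_h$, $\chi_{h,\gamma}$ and $g$ all equal $\det(sI-A)\det\Delta_h(s,0)\ne0$. Applying Lemma 4.3 to the first two gives

$$
\|g_k\|\le\frac{|\gamma|+1}{\big||\gamma|-1\big|}(ek)^{c_0\ell}\|g_0\|\le(ek)^{(c_0+1)\ell}\|g_0\|.
$$

Lemma 4.4 now gives $d\le c\ell\max(\sqrt\ell,d^{1/3})$, and (14) follows. ∎

To match this bound, we construct a delayed internal model of small degree. We first write down an entire function with the right zeros, and then approximate it in relative error on the whole right half-plane.

**Lemma 4.6.** If $\Omega\le d^{1/3}$, then $\mu$ has a delayed internal model of degree at most $c\,d^{2/3}$.

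*Proof.* We use two classical facts.

- *Paley–Wiener theorem.* An entire function $\Psi$ that is $O(\max(1,|e^{-T\zeta}|)/|\zeta|)$ at infinity equals $\int_0^T\phi(t)e^{-t\zeta}dt$, where $\|\phi\|_{L^1}\le\sqrt T\,\|\Psi\|_{L^2(\mathrm i\mathbb R)}$.
- *Fejér–Riesz inequality.* For a function analytic on a closed disc, the $L^2$ norm on a diameter is at most the $L^2$ norm on the circle. By inversion, the same bound holds on the two rays that extend the diameter, for a function analytic on and outside the circle that vanishes at infinity.

Put

$$
K=\lceil4d^{1/3}\rceil,\qquad J=K^2,\qquad\zeta=s+1,\qquad\omega(\zeta)=\max(1,|e^{-2J\zeta}|).
$$

*Step 1: the target function.* Consider the entire function

$$
\Phi=2e^{-J\zeta}\cosh\!\big(J\sqrt{\zeta^2-K^2}\big).
$$

Its zeros are given by $\zeta^2=K^2-((j+\frac12)\pi/J)^2$, $j\ge0$. Since $\pi^2$ is irrational, $s=0$ is not a zero. The zeros in $\operatorname{Re}s\ge0$ are therefore positive numbers $x_1>x_2>\cdots$, all less than $K-1$. There are at most $JK$ of them, and at least $d$ of them are at least $K/2-1\ge\Omega$. Define

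$$
\varrho(s)=\frac{\mu(s)\prod_{j>d}(s+x_j)}{\prod_j(s-x_j)},\qquad G_0=\varrho\,\Phi.
$$

Then $G_0$ is entire, and its zeros in $\operatorname{Re}s\ge0$ are exactly those of $\mu$.

On $\operatorname{Re}s=0$ we have $|\varrho|\le1$, because $|\mu(\mathrm iy)|\le(y^2+\Omega^2)^{d/2}$. We also have $|\Phi|\le2$ there, because $|\operatorname{Re}\sqrt{\zeta^2-K^2}|\le|\operatorname{Re}\zeta|$. The function $G_0$ is bounded to the right of this line, and $G_0e^{2Js}$ is bounded to the left. The Phragmén–Lindelöf principle gives

$$
|G_0|\le e^{3J}\omega\qquad\text{on }\mathbb C. \tag{15}
$$

For $|\zeta|\ge J$, write $\sqrt{\zeta^2-K^2}=\zeta+\delta(\zeta)$, where $|\delta|\le J/|\zeta|$. The zeros and poles of $\varrho$ lie in $|\zeta|\le K$, so $\big|\log|\varrho|\big|\le4J$ for $|\zeta|\ge J$. In that region,

$$
G_0=U_0+U_1e^{-2J\zeta},\qquad U_0=\varrho e^{J\delta},\quad U_1=\varrho e^{-J\delta},\qquad|U_i|\le e^{5J},\quad U_i(\infty)=1. \tag{16}
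$$

Choose $R\in[16J,17J]$ with $J\sqrt{R^2+K^2}\in\pi\mathbb Z$. Let $\Gamma$ be the circle $|\zeta|=R$, and let $\Sigma=\Gamma\cup\{|\zeta|\ge R,\ \operatorname{Re}s\ge0\}$. For $\zeta\in\Sigma$ write $\zeta+\delta=\alpha+\mathrm i\beta$. We claim that

$$
|\cosh J(\alpha+\mathrm i\beta)|=(\sinh^2J\alpha+\cos^2J\beta)^{1/2}\ge e^{J|\alpha|}/6.
$$

This is clear if $J|\alpha|\ge1$. Otherwise $\zeta\in\Gamma$, so $(\alpha^2+\beta^2-K^2)^2+4\alpha^2K^2=R^4$. This gives $|\beta^2-R^2-K^2|\le2/J^2$, and hence $|\cos J\beta|\ge\frac12$. The claim follows, and it yields

$$
|G_0|\ge e^{-6J}\omega\qquad\text{on }\Sigma. \tag{17}
$$

Let $D=L_0J$, where $L_0$ is a large absolute integer. Each of the finitely many factors of the form $e^{cJ}D^c$ that appear below is then at most $1.1^D$. Our target is

$$
G=(\zeta/R)^DG_0.
$$

*Step 2: an approximation operator.* Let $\mathcal Y$ be the finite-dimensional space of real, strictly proper rational functions $\Pi$ that have all poles inside $\Gamma$ and make $G\Pi$ entire. Give it the norm

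$$
\|\Pi\|=\|\Pi\|_{L^2(\Gamma)}+\|G\Pi\|_{L^2(\mathrm i[-R,R])}.
$$

For $\Pi\in\mathbb R\oplus\mathcal Y$, let $V_i=(\zeta/R)^DU_i\Pi$, and let $[V_i]$ be the polynomial part of $V_i$ at infinity. By (16) and the Paley–Wiener theorem,

$$
G\Pi-[V_0]-[V_1]e^{-2J\zeta}=\int_0^{2J}\phi(t)e^{-t\zeta}dt. \tag{18}
$$

Define

$$
\mathcal A\Pi=[V_0]+[V_1]e^{-2J\zeta}+\sum_{k=0}^{2J-1}e^{-k\zeta}\int_0^1\phi(k+t)\sum_{j<D}\frac{(-t\zeta)^j}{j!}\,dt.
$$

This depends linearly on $\Pi$. It is a real polynomial of degree at most $D$ in $s$ and at most $2J$ in $w=e^{-s}$.

To estimate $\phi$, suppose that $V_i$ is analytic for $r\le|\zeta|<\infty$ and that $|V_i|\le M$ on $|\zeta|=r$. Cauchy's estimates give

$$
|[V_i]|\le(D+1)M\max(1,|\zeta|/r)^D,\qquad|V_i-[V_i]|\le2Mr/|\zeta|\ \text{ for }|\zeta|\ge2r. \tag{19}
$$

We use these to bound the left side of (18) in $L^2(\mathrm i\mathbb R)$, splitting the axis at $|\zeta|=2r$.

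- For $\Pi=1$, take $r=J$ and $M=e^{5J}16^{-D}$. By (15), $|G|\le e^{3J}8^{-D}$ on $\mathrm i[-2J,2J]$. Hence $\|\phi\|_{L^1}\le7^{-D}$.
- For $\Pi\in\mathcal Y$ with $\|\Pi\|\le1$, Cauchy's formula gives $|\Pi|\le1$ on $|\zeta|=2R$. Take $r=2R$ and $M=e^{5J}2^D$. By (15) and the Fejér–Riesz inequality, the $L^2$ norm of $G\Pi$ on $\mathrm i[-4R,4R]$ is at most $1+e^{3J}4^D$. Hence $\|\phi\|_{L^1}\le5^D$.

We have $\sum_{j\ge D}R^j/j!\le2(eR/D)^D\le2(47/L_0)^D$. So for large $L_0$, in both cases,

$$
|G\Pi-\mathcal A\Pi|\le100^{-D}\omega\qquad\text{for }|\zeta|\le R. \tag{20}
$$

For $|\zeta|\ge R$ we have $\sum_{j<D}|\zeta|^j/j!\le e^R|\zeta/R|^D$. Together with (18) and (19), this gives, for $|\zeta|\ge R$ and $\Pi\in\mathcal Y$,

$$
|G-\mathcal A1|\le6^{-D}|\zeta/R|^D\omega,\qquad|\mathcal A\Pi|\le6^D\|\Pi\|\,|\zeta/R|^D\omega. \tag{21}
$$

*Step 3: matching the zeros exactly.* Let $\mathcal E\Pi\in\mathcal Y$ be the sum of the principal parts of $(G\Pi-\mathcal A\Pi)/G$ inside $\Gamma$. Thus

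$$
(G\Pi-\mathcal A\Pi)/G=\mathcal E\Pi+\Xi,
$$

with $\Xi$ analytic on $|\zeta|\le R$. The two terms on the right are orthogonal in $L^2(\Gamma)$. In both cases of Step 2, (17) and (20) bound each of them by $\sqrt{2\pi R}\,e^{6J}100^{-D}$ in that space.

On $\mathrm i[-R,R]$, write $G\,\mathcal E\Pi=(G\Pi-\mathcal A\Pi)-G\Xi$, and use (15), (20) and the Fejér–Riesz inequality. We obtain

$$
\|\mathcal E1\|\le50^{-D},\qquad\|\mathcal E\Pi\|\le50^{-D}\|\Pi\|\quad(\Pi\in\mathcal Y).
$$

For $\Pi\in\mathcal Y$, the principal part of $\mathcal A\Pi/G$ inside $\Gamma$ is $(I-\mathcal E)\Pi$. The map $I-\mathcal E$ is invertible on $\mathcal Y$, and the roots of $\mu$ are zeros of $G$ inside $\Gamma$. Hence $\mathcal A\mathcal Y$ gives every real residue modulo $\mu$.

The principal part of $\mathcal A1/G$ is $-\mathcal E1$. Put $\Pi_0=(I-\mathcal E)^{-1}\mathcal E1$ and $f_0=\mathcal A(1+\Pi_0)$. Then $f_0/G$ is analytic on $|\zeta|\le R$. By (17) and (21),

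$$
|f_0/G-1|\le e^{6J}\big(6^{-D}+2(6/50)^D\big)<1\qquad\text{on }\Sigma.
$$

The maximum principle extends this bound inside $\Gamma$. So the zeros of $f_0$ in $\operatorname{Re}s\ge0$ are exactly those of $\mu$.

*Step 4: making the polynomial retarded.* Let $\mathcal A_\varepsilon\Pi$ be $\mathcal A\Pi$ with $w$ replaced by $w/(1+\varepsilon s)$. Surjectivity modulo $\mu$ persists for small $\varepsilon>0$. So there are $\Pi_\varepsilon\to\Pi_0$ in $\mathcal Y$ such that $f_\varepsilon=\mathcal A_\varepsilon(1+\Pi_\varepsilon)$, taken at $w=e^{-s}$, is divisible by $\mu$.

The coefficient of $s^D$ in $\mathcal A(1+\Pi_\varepsilon)$ is $R^{-D}(1+e^{-2J}w^{2J})$. It is bounded away from zero for $|w|\le1$, and the other coefficients are bounded. Thus the zeros of $f_\varepsilon$ in $\operatorname{Re}s\ge0$ stay in a bounded set. By Hurwitz's theorem there are at most $d$ of them for small $\varepsilon$, so they are the roots of $\mu$.

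Finally, $f=(1+\varepsilon s)^{2J}f_\varepsilon$ is a real retarded polynomial of degree $D+2J\le c\,d^{2/3}$. This degree interpolates modulo $\mu$ by Step 3. ∎

**Theorem 4.2.** Under Assumptions 2.1 to 2.4, let $\Omega\le d^{1/3}$ and $\nu\ge2$. Let $\varkappa$ be the ratio of the largest to the smallest modulus of an eigenvalue of $H$. Then $\varkappa>1$, and

$$
c_1d^{2/3}-n-\log\frac{\varkappa+1}{\varkappa-1}\ \le\ n^\circ\ \le\ c_2\,m\,(d^{2/3}+n),
$$

where $c_1,c_2>0$ are absolute constants.

*Proof.* The upper bound follows from Lemmas 4.6 and 3.3.

The off-diagonal entries of $H$ are nonpositive. By the Perron–Frobenius theorem, $H$ has a real eigenvalue $h_1$ such that every different eigenvalue has a larger real part. Since $h_1>0$ and $\nu\ge2$, we have $\varkappa>1$.

Let $h_2$ be an eigenvalue of largest modulus, and put $\gamma=h_2/h_1$. For an exchange-free law, $\Delta_h$ and $K_h$ do not depend on $h$. Hence $\chi_{h_1,\gamma}=\chi_{h_2}$, which is stable. Lemma 4.5 gives the lower bound. ∎

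The same lemmas show that a law can go below $d^{2/3}$ only by giving up gain margin.

**Theorem 4.3.** Under Assumptions 2.1 to 2.4, let $\Omega\le d^{1/3}$.

(i) Suppose that a law (3) solves the problem and that $n+n_z\le\frac12c_1d^{2/3}$. If the closed loop remains exponentially stable when every $B$ is replaced by $\gamma B$, $\gamma>0$, then

$$
\frac{|\gamma-1|}{\gamma+1}\le\exp\!\big(-\tfrac12c_1d^{2/3}\big).
$$

(ii) For every compact $\mathcal K\subset(0,\infty)$, one exchange-free law of order at most $c_2m(d^{2/3}+n)$ solves the problem for all the input matrices $\gamma B$, $\gamma\in\mathcal K$.

*Proof.* Part (i) is trivial for $\gamma=1$ and otherwise follows from (14). Part (ii) follows from Lemmas 4.6 and 3.3. ∎

## 5 Example

We use the graph of the example in [1], for which $\sigma(H)=\{1,2,3\}$, and its delays $\tau_{com}=\tau_{con}=0.5$.

**(1) One integrator for a sinusoid.** Let $P(s)=1/(s+1)$, and let the leader be a harmonic oscillator of frequency $\pi/2$, so that $pd=2$. Take

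$$
u_i=z_i,\qquad\dot z_i(t)=-\tfrac\pi2z_i(t-1)+\varepsilon e_{vi}(t-0.5).
$$

Then $\chi_h^\sharp=(s+1)(s+\frac\pi2e^{-s})-\varepsilon he^{-s}$. At $\varepsilon=0$, its only zeros in $\operatorname{Re}s\ge0$ are the simple zeros $\pm\mathrm i\pi/2$. At these zeros,

$$
\operatorname{Re}\frac{ds}{d\varepsilon}=-\frac{\pi h}{(1+\pi^2/4)^2}<0.
$$

So the closed loop is stable for small $\varepsilon>0$. In steady state, the controller equation forces $e_v=0$. A law of order one therefore solves the problem.

**(2) Double integrators with a polynomial leader.** Take the double integrators of [1], and replace the ramp by a polynomial of degree $d-1\ge3$. Then $n=2$, $m=p=1$, $\nu=3$, $\Omega=0$ and $\mathcal T=\emptyset$. Theorem 4.1 gives

$$
\sqrt{2d}-\tfrac32\le n^*\le\big\lceil\sqrt{2d}\big\rceil+15.
$$

For $d=200$, the least order lies between $19$ and $35$, while the output feedback law of [1] has order $202$. By Theorem 4.2, $n^\circ=\Theta(d^{2/3})$. Forbidding the exchange of controller states thus multiplies the least order by $\Theta(d^{1/6})$.

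## 6 Conclusion

Once the control law may use the loop delay, the $p$-copy internal model is in general no longer minimal. For generic delays, the least order of a law (3) grows as $\sqrt d$. For $\Omega\le d^{1/3}$, it grows as $d^{2/3}$ if a fixed gain margin is required, or if the controllers exchange no states and $H$ has at least two distinct eigenvalues.

Three points remain open. For $p\ge2$, the leading constants in (8) differ by the factor $\sqrt{2p/(p+1)}<\sqrt2$. The constants $c_1$ and $c_2$ have not been optimized, so Theorems 4.2 and 4.3 are informative only for large $d$. The exchange-free order for $\Omega>d^{1/3}$ is not determined here.
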